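\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{eg}{Example}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Rank}{\mathrm{Rank}}
\newenvironment{pf}{\noindent\textbf{Proof.} }{\hfill$\Box$\medskip}

\begin{document}

\title{Worst-Case Networks for Random Linear Network Coding at Rates below Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among networks with a given number of internal nodes, a plait network has the largest failure probability at a sink node under random linear network coding. That network has no spare capacity. In this paper, we ask which network takes its place when the minimum cut capacity is known to be at least $C$ and the information rate is $w<C$. For at most $n$ internal nodes, $n\ge C$, and every field size $q\ge 256\,C/(C-w)$, we obtain an explicit upper bound on the failure probability. When $C$ divides $n$, it is attained exactly by $C$ node-disjoint paths of equal length. The condition on $q$ does not involve the size of the network, and it is necessary up to a constant factor: for even $C$, $q+1\le C/(C-w)$ and large $n$, parallel plaits are worse. We also give a slightly weaker bound that holds over every field, and bounds on the worst-case exponent of long networks.
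\end{abstract}

\section{Introduction}
Ahlswede \emph{et al.} \cite{ACLY} showed that coding at the nodes of a network achieves the multicast capacity, and Li \emph{et al.} \cite{LYC} showed that linear codes suffice. Ho \emph{et al.} \cite{Ho} let every node choose its coefficients at random and bounded the probability that decoding fails. One of their bounds accounts for spare capacity: a network with minimum cut capacity $C$ and longest path $L$ is compared with $C$ disjoint paths of length $L$. Balli, Yan and Zhang \cite{BYZ} used the number $n$ of internal nodes instead, and obtained the bound $\binom{n+\delta+1}{n}(q-1)^{-\delta-1}$ for field size $q$, information rate $w$ and redundancy $\delta=C-w$. The behavior as $q\to\infty$ was studied in \cite{BYZ} and \cite{BZ}. Guang and Fu \cite{GF10} proved the bound
\begin{equation}\label{eq:GF}
P_{e_t}\le 1-\Big[\prod_{i=1}^w(1-q^{-i})\Big]^{n+1}
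\end{equation}
on the failure probability at a sink node $t$. It is attained over every field by the \emph{plait network} of width $w$, a chain of nodes in which consecutive nodes are joined by $w$ parallel channels. For further bounds of this kind, see \cite{GF11} and \cite{GF13}.

The plait is extremal in a class that allows the minimum cut capacity to equal $w$. It is natural to ask what the worst case becomes, over a given finite field, once the capacity is known to be at least $C>w$. Two effects compete. A node shared by several paths is more likely to have a singular coding matrix than a node on one path. On the other hand, it mixes the paths, so that a loss at that node can coincide with a loss elsewhere.

In this paper, we show that the second effect prevails when $q\ge256\,C/\delta$ and $n\ge C$. Under these conditions (Theorem~\ref{thm:main}),
\begin{equation}\label{eq:main}
P_{e_t}\le 1-\sum_{j=w}^{C}\binom Cj p^j(1-p)^{C-j}\prod_{i=0}^{w-1}(1-q^{i-j}),
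\qquad p=\Big(1-\frac1q\Big)^{n/C}.
\end{equation}
If $C$ divides $n$, equality holds for $C$ node-disjoint paths with $n/C$ internal nodes each. Thus the longest path in the comparison of \cite{Ho} can be replaced by one with $n/C$ internal nodes, even if every path of the network visits all $n$ of them. Since $n$ may be arbitrarily large compared with $q$, the result does not follow from an expansion in $1/q$. Over any field, (\ref{eq:main}) holds with $nq/(q-1)$ in place of $n$. For even $C$, $q+1\le C/\delta$ and large $n$, we show that (\ref{eq:main}) itself is false.

The proof starts from the cut-by-cut method of \cite{BYZ} and \cite{GF10}. We combine it with a random reconnection of the paths, an extension of a comparison theorem of Bon and P\u{a}lt\u{a}nea \cite{BP}, and the permanent inequality of Carlen, Lieb and Loss \cite{CLL}.

\section{Linear Network Coding and Preliminaries}
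A network is a finite acyclic directed graph $G$ whose edges are channels of unit capacity. Parallel channels are allowed. There is one source node $s$, which has no incoming channels, and the sink nodes have no outgoing channels. The remaining nodes form the set $J$ of internal nodes. We write $In(i)$ and $Out(i)$ for the sets of channels entering and leaving a node $i$. We fix a sink node $t$ and denote the minimum cut capacity between $s$ and $t$ by $C_t$. Channels and nodes that lie on no path from $s$ to $t$ play no role and may be deleted.

The source holds $w$ symbols of a field $\mF$ of size $q$. Every channel carries a linear combination of the symbols available at its tail, and all coefficients, including those at $s$, are independent and uniform on $\mF$. The global encoding kernels of the channels in $In(t)$ are the columns of the decoding matrix $F_t$.

\begin{defn}
The failure probability at $t$ is $P_{e_t}=\Pr(\Rank(F_t)<w)$. The class $\mN(C,n)$ consists of all networks with $C_t\ge C$ and $|J|\le n$. Throughout, $1\le w\le C$ and $\delta=C-w$.
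\end{defn}

Put $a_i=-\ln(1-q^{-i})$, $A_d=a_1+\dots+a_d$ and $A_0=0$. For $\nu\le d$, a uniform $\nu\times d$ matrix has rank $\nu$ with probability $e^{-(A_d-A_{d-\nu})}$. The series of the logarithm gives $a_i\le q^{1-i}a_1$, so for $d\ge1$,
\begin{equation}\label{eq:A}
\frac1q\le a_1\le A_d\le\frac{q}{q-1}\,a_1\le\frac{q}{(q-1)^2}.
\end{equation}

For $1\le k\le N$, let $(N)_k=N(N-1)\cdots(N-k+1)$ and $\Phi_{N,k}(y)=\Pr(\mathrm{Bin}(N,1-e^{-y})\ge k)$. Then
\begin{equation}\label{eq:der}
\Phi_{N,k}'(y)=N\binom{N-1}{k-1}(1-e^{-y})^{k-1}e^{-(N-k+1)y}.
\end{equation}
Since $\Phi'_{N,k}(y)/y^{k-1}$ decreases, $\Phi_{N,k}(y)$ is an increasing concave function of $y^k$. In particular, for $y>0$ and $y'\ge0$,
\begin{equation}\label{eq:tan}
\Phi_{N,k}(y')\le\Phi_{N,k}(y)+\frac{y\,\Phi_{N,k}'(y)}{k}\big((y'/y)^k-1\big).
\end{equation}

We next separate the source from the rest of the network. Write $F_t=KM$, where $K$ is the uniform $w\times|Out(s)|$ coding matrix of $s$, and $M$ is the transfer matrix from $Out(s)$ to $In(t)$. Let $R=\Rank(M)$. An entry of $M$ is a sum over paths of products of coefficients. Reversing all channels and exchanging $s$ with $t$ therefore transposes $M$, and leaves the distribution of $R$ unchanged.

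Given $M$, decoding succeeds with the probability that $R$ uniform vectors span $\mF^w$. Let $w+Y$ be the number of uniform vectors that must be drawn until they span $\mF^w$, with $Y$ independent of $R$. Then $P_{e_t}=\Pr(R<w+Y)$, and so
\begin{equation}\label{eq:mix}
P_{e_t}\le\Pr(Y>\delta)+\sum_{k=1}^{\delta+1}\Pr(Y=\delta+1-k)\Pr(R\le C-k).
\end{equation}
The variable $Y$ is a sum of independent geometric variables with ratios $q^{-1},\dots,q^{-w}$. Hence $\Pr(Y=l)=e^{-A_w}H_l$, where $H_l$ is the complete homogeneous symmetric polynomial of degree $l$ in these ratios. From $H_{l+1}\le H_1H_l$ we get
\begin{equation}\label{eq:Y}
\Pr(Y=l)\ge(q-1)\Pr(Y=l+1)>0\qquad(l\ge0).
\end{equation}
Finally, define
\begin{equation}\label{eq:B}
B(y)=\Pr(Y>\delta)+\sum_{k=1}^{\delta+1}\Pr(Y=\delta+1-k)\,\Phi_{C,k}(y).
\end{equation}
This is the failure probability when $R$ has distribution $\mathrm{Bin}(C,e^{-y})$. The right side of (\ref{eq:main}) equals $B(na_1/C)$.

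\section{Failure Probabilities at a Sink Node below Capacity}
In this section, we first bound the lower tail of $R$ in terms of a given system of paths, and then pass to bounds that use only $C$ and $n$. Losses of rank will be represented by random marks on the paths. We begin with a lemma about such marks.

\begin{defn}
A \emph{mark system} $\Omega$ consists of $N$ \emph{strands}, a finite measure $\mu$ on a set of \emph{marks}, each lying on one strand, and a measurable relation ``$z$ \emph{blocks} $z'$'' between marks on different strands. The system $\Omega/z$ is obtained by deleting the strand of $z$, all marks on that strand, and all marks blocked by $z$. Define
$$W_0(\Omega)=1,\qquad W_k(\Omega)=\int W_{k-1}(\Omega/z)\,\mu(dz).$$
\end{defn}

Let the strands have masses $m_1,\dots,m_N$, and let $\sigma_k$ be the $k$th elementary symmetric polynomial. Ignoring the blocking and applying Maclaurin's inequality gives
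\begin{equation}\label{eq:mac}
W_k(\Omega)\le k!\,\sigma_k(m_1,\dots,m_N)\le(N)_k\Big(\frac{m_1+\dots+m_N}{N}\Big)^k .
\end{equation}
Let marks arrive in time as a Poisson process with intensity $\mu(dz)\,d\tau$. An arriving mark $z$ is \emph{accepted} if it belongs to the current system $\Omega'$, and $\Omega'$ is then replaced by $\Omega'/z$. Let $D(\tau)$ be the number of marks accepted by time $\tau$.

\begin{lemma}\label{lem:comp}
For $1\le k\le N$ and $\tau\ge0$,
$$\Pr(D(\tau)\ge k)\le\Phi_{N,k}(\tau y),\qquad\text{where } y=\big(W_k(\Omega)/(N)_k\big)^{1/k}.$$
\end{lemma}
\begin{pf}
Let $m$ be the total mass. We use induction on $k$. For $k=1$, both sides equal $1-e^{-m\tau}$. For $k\ge2$, put $\Phi=\Phi_{N,k}$, $\Psi=\Phi_{N-1,k-1}$ and $y_z^{k-1}=W_{k-1}(\Omega/z)/(N-1)_{k-1}$. Then $\int y_z^{k-1}\mu(dz)=Ny^k$. Conditioning on the first arrival and using the induction hypothesis,
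\begin{equation}\label{eq:first}
\Pr(D(\tau)\ge k)\le\int_0^\tau e^{-m(\tau-x)}\int\Psi(xy_z)\,\mu(dz)\,dx .
\end{equation}
If $y=0$, the right side vanishes. Otherwise (\ref{eq:tan}) gives
$$\int\Psi(xy_z)\,\mu(dz)\le m\Psi(xy)-(m-Ny)\frac{xy\,\Psi'(xy)}{k-1}.$$
Here $m-Ny\ge0$ by (\ref{eq:mac}). By the definitions and (\ref{eq:der}),
$$\Psi(v)-\Phi(v)=\frac{\Phi'(v)}N=\frac{(1-e^{-v})\Psi'(v)}{k-1}\le\frac{v\Psi'(v)}{k-1}.$$
It follows that
$$\int\Psi(xy_z)\,\mu(dz)\le m\Psi(xy)-(m-Ny)\big(\Psi(xy)-\Phi(xy)\big)=m\Phi(xy)+y\Phi'(xy).$$
The last expression is $e^{-mx}\frac{d}{dx}\big(e^{mx}\Phi(xy)\big)$. Substituting it in (\ref{eq:first}) proves the lemma.
\end{pf}

\begin{rem}\label{rem:BP}
Without blocking, Lemma~\ref{lem:comp} is the comparison of exponential order statistics in \cite{BP}. Together with (\ref{eq:mac}), this case shows that a sum of independent Bernoulli variables with parameters $1-e^{-m_j}$ is stochastically at most $\mathrm{Bin}(N,1-e^{-\bar m})$, where $\bar m$ is the mean of the $m_j$. In a uniform $\nu\times d$ matrix with $1\le\nu\le d$, row $j$ lies in the span of the preceding rows with conditional probability at most $q^{j-1-d}$. So the rank of this matrix is stochastically at least $\mathrm{Bin}(\nu,e^{-\bar a})$, where $\bar a=(A_d-A_{d-\nu})/\nu$.
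\end{rem}

Now let $G$ be a network with $C_t\ge C$, and choose $C$ channel-disjoint paths from $s$ to $t$. We call their channels \emph{path channels}. Fix a topological order of $G$, and let $i_1\prec\dots\prec i_r$ be the internal nodes on the paths. Let $d_l$ be the number of paths through $i_l$, and put
$$m=\sum_{l=1}^rA_{d_l},\qquad \beta=\frac1m\sum_{l:\,d_l\ge2}A_{d_l},$$
with $\beta=0$ if $r=0$. Thus $\beta\in[0,1]$ measures the extent to which the paths share nodes. Let $CUT_0$ be the set of first channels of the paths. Obtain $CUT_l$ from $CUT_{l-1}$ by replacing the $d_l$ channels that enter $i_l$ with the $d_l$ path channels that leave it.

\begin{lemma}\label{lem:track}
For $1\le l\le r$ and $0\le\nu\le d_l$, let $Z_{l,\nu}$ be a nonnegative integer random variable that is stochastically at most the rank of a uniform $\nu\times d_l$ matrix. Consider the following Markov chain $X_l\subseteq CUT_l$, with any initial distribution. If $\nu$ channels of $X_{l-1}$ enter $i_l$, they are replaced by a uniformly chosen set of $Z_{l,\nu}$ path channels leaving $i_l$. Then $R$ is stochastically at least $|X_r|$.
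\end{lemma}
\begin{pf}
Let $\phi_e\in\mF^{Out(s)}$ express the symbol on $e$ in terms of the symbols on $Out(s)$. We construct the chain together with the code, so that the vectors $\phi_e$, $e\in X_l$, are linearly independent. For $l=0$ they are distinct unit vectors.

Condition on $X_0,\dots,X_{l-1}$ and on the coefficients at all nodes before $i_l$. Choose a linear map $\Lambda$ to $\mF^\nu$ that sends the vectors of the $\nu$ entering channels of $X_{l-1}$ to a basis, and those of the other channels of $X_{l-1}$ to zero. For the $d_l$ path channels $e$ leaving $i_l$, the vectors $\Lambda\phi_e$ are then statistically independent and uniform.

Using only their rank and fresh randomness, draw a number $Z$ that does not exceed this rank and has the distribution of $Z_{l,\nu}$. Choose uniformly among the sets of $Z$ of these channels whose images under $\Lambda$ are linearly independent. By symmetry, given $Z$, the chosen set is uniform among all sets of that size. Its vectors together with those of the retained channels are linearly independent, because $\Lambda$ vanishes on the latter. At the end, $X_r$ indexes independent columns of $M$.
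\end{pf}

We apply this lemma after reconnecting the paths at random. At each $i_l$, independently choose a uniform bijection from the entering to the leaving path channels. This produces $C$ channel-disjoint paths $P_1,\dots,P_C$, labelled by their first channels. They will be the strands. On every strand through $i_l$, place marks with \emph{positions} in the interval $(l-1,l)$ and constant density $A_{d_l}/d_l$. The mass $m_j$ of $P_j$ depends on the bijections, but $\sum_jm_j=m$ always.

\begin{thm}\label{thm:all}
Over every finite field, $\Pr(R\le C-k)\le\Phi_{C,k}(m/C)$ for $1\le k\le C$.
\end{thm}
\begin{pf}
Take a Poisson sample of the marks, and let each strand die at its first mark. We may regard the marks at $i_l$ as attached to the entering channels, so that they are independent of the bijections. The channels of $CUT_l$ on living strands then form a chain as in Lemma~\ref{lem:track}, with $X_0=CUT_0$ and $Z_{l,\nu}\sim\mathrm{Bin}(\nu,e^{-A_{d_l}/d_l})$. Since the $a_i$ decrease, Remark~\ref{rem:BP} gives the hypothesis of that lemma. Lemma~\ref{lem:comp} without blocking now yields
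\begin{equation}\label{eq:fine}
\Pr(R\le C-k)\le\EE\,\Phi_{C,k}\Big(\big[\sigma_k(m_1,\dots,m_C)/\tbinom Ck\big]^{1/k}\Big),
\end{equation}
and (\ref{eq:mac}) completes the proof.
\end{pf}

Combining this theorem with (\ref{eq:A}) and (\ref{eq:mix}) gives a bound that needs no knowledge of the paths.

\begin{corollary}\label{cor:all}
Over every finite field, every network in $\mN(C,n)$ satisfies
$$P_{e_t}\le B\Big(\frac{nA_C}{C}\Big)\le B\Big(\frac q{q-1}\cdot\frac{na_1}C\Big).$$
\end{corollary}

For $w=C$, the first bound is exactly (\ref{eq:GF}). For $w<C$, we want to remove the factor $q/(q-1)$, which is the price of shared nodes. To do so we must also account for the benefit of such nodes. This requires two further lemmas.

\begin{lemma}\label{lem:cll}
For every nonnegative function $\Gamma$ on paths,
$$\EE\prod_{j=1}^C\Gamma(P_j)\le\Big(\frac1C\,\EE\sum_{j=1}^C\Gamma(P_j)^2\Big)^{C/2}.$$
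\end{lemma}
\begin{pf}
The inequality of \cite[Theorem 1.1 and (1.4)]{CLL} states that, for a uniform permutation $\pi$ of $\{1,\dots,d\}$ and nonnegative functions $f_1,\dots,f_d$,
$$\EE\prod_jf_j(\pi(j))\le\prod_j\big(\EE f_j(\pi(j))^2\big)^{1/2}.$$
Let $Q_{j,l}$ be the conditional expectation of $\Gamma(P_j)^2$ given the bijections at $i_1,\dots,i_l$. A single strand leaves each later node on a uniform path channel, so $Q_{j,l}$ depends only on the part of $P_j$ up to $CUT_l$.

Fix the first $l-1$ bijections. If $P_j$ avoids $i_l$, then $Q_{j,l}=Q_{j,l-1}$. Otherwise $Q_{j,l}$ is a function of the channel on which $P_j$ leaves $i_l$, with mean $Q_{j,l-1}$. By the cited inequality, $\prod_jQ_{j,l}^{1/2}$ is a supermartingale. Hence $\EE\prod_j\Gamma(P_j)\le\prod_j(\EE\Gamma(P_j)^2)^{1/2}$, and the arithmetic--geometric mean inequality finishes the proof.
\end{pf}

\begin{lemma}\label{lem:elem}
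Let $0<\theta\le1$, $x\ge0$, $0\le u\le\min\{\theta x,3\}$ and $0\le v\le\theta x$. Then
$$xe^{-\theta(x-1)}\Big(1-\frac u{2(1+x)}\Big)e^{\theta(u+v)/28}\le(1-\theta)x+\theta-\frac{7u}{46}+\frac{u+v}{26}.$$
\end{lemma}
\begin{pf}
We may assume $x>0$. Put $\varphi=xe^{-\theta(x-1)}$, $L=(1-\theta)x+\theta$ and $\zeta=\theta(u+v)/28\le\theta x/14$. Then
$$\varphi(e^\zeta-1)\le\varphi\zeta e^\zeta\le\frac{u+v}{28}\,\theta x\,e^{1-13\theta x/14}\le\frac{u+v}{26}.$$
So it remains to show $\varphi\,(1-\frac u{2(1+x)})\le L-\frac{7u}{46}$.

Let $\psi=x-1-\ln x\ge0$. Since $L\ge x^{1-\theta}$, we have $\varphi\le Le^{-\theta\psi}$, which settles the case $u=0$. For $u>0$, put $\chi=\theta\psi+\frac u{2(1+x)}$. Then
$$\varphi\Big(1-\frac u{2(1+x)}\Big)\le Le^{-\chi}\le\frac L{1+\chi}=L-\frac{Lu}{u/\chi+u}.$$
Thus it suffices to prove $u/\chi+u\le46L/7$. The function $Q(z)=(1-z)^2/2+z/4$ decreases on $[0,3/4]$ and has minimum $7/32$.

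If $x\le1$, then $\psi\ge(1-x)^2/2$ and $\theta\ge u/x$, so $\chi\ge uQ(x)/x$. As $u\le x\le L$, we get $u/\chi+u\le39L/7$.

If $x\ge1$, then $L\ge1$ and $\psi\ge(x-1)^2/(2x)$, so $\chi\ge uQ(1/x)$. For $x$ in $[1,2]$, $[2,5/2]$ and $[5/2,\infty)$, the quantity $u/\chi+u$ is at most $32/7+2$, $4+5/2$ and $25/7+3$, respectively. None of these exceeds $46/7$.
\end{pf}

\begin{thm}\label{thm:gain}
If $q\ge8$, then for $1\le k\le C$,
$$\Pr(R\le C-k)\le\Phi_{C,k}\Big(\frac mC\exp\Big(-\frac{\beta(k-1)}{125\,C}\Big)\Big).$$
\end{thm}
\begin{pf}
Fix $k$. By Theorem~\ref{thm:all}, we may assume $m>0$.

\emph{Step 1: hard and soft marks.} At a node with $d_l=1$, call all marks \emph{hard}. At a node with $d_l\ge2$, split the density on each strand equally between \emph{hard} and \emph{soft} marks. Take a Poisson sample and read it in order of position. A hard mark kills its strand. A soft mark kills its strand only if all $d_l$ strands through its node are still alive. We check the hypothesis of Lemma~\ref{lem:track} at a node with $d=d_l\ge2$. The case $d_l=1$ is unchanged.

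If $1\le\nu<d$ living strands enter, the number of survivors is $\mathrm{Bin}(\nu,e^{-A_d/(2d)})$. This is admissible by Remark~\ref{rem:BP}, because (\ref{eq:A}) gives
$$\frac{A_d-A_{d-\nu}}\nu\le\frac{A_d-a_1}{d-1}\le\frac{A_d}{q(d-1)}\le\frac{A_d}{2d}.$$

If $\nu=d$, no strand dies with probability $e^{-A_d}$, which is the probability that a uniform $d\times d$ matrix is invertible. For $2\le j\le d$, the hard marks alone kill at least $j$ strands with probability at least
$$\binom dj\big(e^{A_d/(2d)}-1\big)^je^{-A_d/2}\ge(2qj)^{-j}e^{-A_d/2}.$$
There are at most $e^{A_d}q^{j(d-j)}$ subspaces of dimension $j$ in $\mF^d$, and each lies in the kernel of the matrix with probability $q^{-jd}$. So the corank is at least $j$ with probability at most $e^{A_d}q^{-j^2}$. This is smaller than the preceding bound, since $(q^{j-1}/(2j))^j\ge4$ and $A_d<1/6$. Hence $C-R$ is stochastically at most the number of dead strands.

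Give each soft mark a \emph{guard}, chosen uniformly among the other strands through its node. Declare that a hard mark on $P_j$ blocks all soft marks with guard $P_j$ and larger position, and that soft marks block nothing. For fixed bijections, this defines a mark system $\Omega$.

Identify the Poisson sample with the marks that arrive by time $1$. Then every dead strand carries an accepted mark. Otherwise the mark that killed it would have been blocked. That mark would then be soft, with a guard already dead at its position, and could not have killed. So at most $D(1)$ strands die. Lemma~\ref{lem:comp} and Jensen's inequality give
\begin{equation}\label{eq:red}
\Pr(R\le C-k)\le\Phi_{C,k}\Big(\big[\EE\,W_k(\Omega)/(C)_k\big]^{1/k}\Big),
\end{equation}
where the expectation is over the bijections.

\emph{Step 2: the effect of blocking.} Fix the bijections. Let $h_j$ and $b_j$ be the hard and soft masses on $P_j$. Then $b_j\le h_j$, $m_j=h_j+b_j$ and $\sum_jb_j=\beta m/2$. The soft marks guarded by $P_j$ have the same density of positions as the soft marks on $P_j$, so their mass is also $b_j$.

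Call $P_j$ \emph{light} if $m_j\le6m/k$, and \emph{heavy} otherwise. For a soft mark $z$ with a light guard, let $\omega(z)\in[0,1]$ be the fraction of the guard's hard mass that is positioned before $z$. If the guard is heavy, let $\omega(z)=0$.

Let $\Omega'$ be any system obtained from $\Omega$ by successive deletions $\,\cdot/z$, and let it have $N$ strands and mass $m'$. Let $g(\Omega')$ be the integral of $\omega$ over those soft marks of $\Omega'$ whose guards are still in $\Omega'$. We claim that for $1\le\kappa\le\min\{k,N\}$,
\begin{equation}\label{eq:ind}
W_\kappa(\Omega')\le(N)_\kappa\Big(\frac{m'}N\Big)^\kappa e^{-\lambda_\kappa g(\Omega')},\qquad\lambda_\kappa=\frac{\kappa(\kappa-1)}{28\,Cm}.
\end{equation}
For $\kappa=1$ this is an equality. Assume it for $\kappa$, and let $\kappa+1\le\min\{k,N\}$ and $m'>0$. Write $g=g(\Omega')$.

For a strand $i$ of $\Omega'$, let $m_i'$ be its mass in $\Omega'$. Let $g_i$ and $g_i^*$ be the parts of $g$ coming from marks guarded by $i$ and from marks lying on $i$. Then $\sum_ig_i=\sum_ig_i^*=g$. Hard marks are never blocked, so $h_i\le m_i'\le2h_i$. Consequently $g_i,g_i^*\le b_i\le m_i'$. Also $g_i\le3m/k$, because $g_i=0$ for heavy strands.

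For a mark $z$ on $i$, let $c(z)\le m_i'$ be the mass that it blocks in $\Omega'$. The system $\Omega'/z$ has mass $m'-m_i'-c(z)$, and $g(\Omega'/z)=g-g_i-g_i^*$. By Fubini's theorem,
\begin{equation}\label{eq:fub}
\int_{z\text{ on }i}c(z)\,\mu(dz)\ge h_ig_i\ge m_i'g_i/2,
\end{equation}
where here and below $\mu$ is restricted to $\Omega'$. Put
$$\theta=\frac\kappa{N-1},\qquad x_i=\frac{Nm_i'}{m'},\qquad u_i=\frac{\kappa Ng_i}{Cm},\qquad v_i=\frac{\kappa Ng_i^*}{Cm}.$$
Since $N\le C$ and $m'\le m$, we have $u_i\le\theta Ng_i/m'\le\theta x_i$, and likewise $v_i\le\theta x_i$. Moreover $u_i\le3$ and $\lambda_\kappa(g_i+g_i^*)\le\theta(u_i+v_i)/28$. By the induction hypothesis,
\begin{align*}
\Delta:=\frac{W_{\kappa+1}(\Omega')\,e^{\lambda_\kappa g}}{(N)_{\kappa+1}(m'/N)^{\kappa+1}}
&\le\frac1{m'}\sum_i\int_{z\text{ on }i}\Big(\frac{N-x_i-Nc(z)/m'}{N-1}\Big)^\kappa e^{\lambda_\kappa(g_i+g_i^*)}\mu(dz)\\
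&\le\frac1{m'}\sum_ie^{-\theta(x_i-1)}e^{\theta(u_i+v_i)/28}\int_{z\text{ on }i}e^{-\theta Nc(z)/m'}\mu(dz).
\end{align*}
For $0\le\eta\le x_i$ we have $e^{-\eta}\le1-\eta/(1+x_i)$. By (\ref{eq:fub}), the last integral is therefore at most $m_i'(1-\frac{u_i}{2(1+x_i)})$. Apply Lemma~\ref{lem:elem} to each term, and use $\sum_ix_i=N$ and $\sum_iu_i=\sum_iv_i=\kappa Ng/(Cm)$. This gives
$$\Delta\le1-\Big(\frac7{46}-\frac1{13}\Big)\frac{\kappa g}{Cm}\le1-\frac{\kappa g}{14\,Cm}\le e^{-(\lambda_{\kappa+1}-\lambda_\kappa)g},$$
which proves (\ref{eq:ind}).

From now on, $g_j$ refers to $\Omega$ itself, $\lambda=\lambda_k$ and $W^0=(C)_k(m/C)^k$. We have shown
\begin{equation}\label{eq:light}
W_k(\Omega)\le W^0\exp\Big(-\lambda\sum_{j\text{ light}}g_j\Big).
\end{equation}

\emph{Step 3: the heavy strands.} For heavy $P_j$, let $\alpha_j=km_j/m>6$. Lowering $m_j$ to $m/k$ divides $\sigma_k(m_1,\dots,m_C)$ by at most $\alpha_j$. Do this for all heavy strands and then use (\ref{eq:mac}). We obtain
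$$W_k(\Omega)\le W^0\Big(1-\frac1k\sum_{j\text{ heavy}}(\alpha_j-1)\Big)^k\prod_{j\text{ heavy}}\alpha_j\le W^0\prod_{j\text{ heavy}}\alpha_je^{1-\alpha_j}.$$
Now $\alpha e^{1-\alpha}\le e^{-\alpha/2}$ for $\alpha\ge6$, and $\alpha_j/2\ge kb_j/m\ge28\lambda b_j$. Hence
\begin{equation}\label{eq:heavy}
W_k(\Omega)\le W^0\exp\Big(-28\lambda\sum_{j\text{ heavy}}b_j\Big).
\end{equation}
Take the geometric mean of (\ref{eq:light}) and (\ref{eq:heavy}) with weights $0.98$ and $0.02$. Since $0.02\cdot28\ge0.45$, we get
\begin{equation}\label{eq:both}
W_k(\Omega)\le W^0e^{-0.45\lambda\beta m/2}\prod_{j=1}^C\Gamma^+(P_j),
\end{equation}
where $\Gamma^+(P_j)=e^{\lambda(0.45b_j-0.98g_j)}$ for light strands and $\Gamma^+(P_j)=1$ for heavy strands. The numbers $m_j$, $b_j$ and $g_j$ depend only on the path $P_j$, so $\Gamma^+$ is a function on paths.

\emph{Step 4: the choice of direction.} Apply Steps 1--3 to the reversed network, with the reversed order of nodes. The distributions of $R$ and of the set of strands are the same, and so are $m$, $\beta$, $m_j$ and $b_j$. The order of positions is reversed, so on a light strand $g_j$ becomes $b_j-g_j$. Let $\Gamma^-$ be the resulting function in (\ref{eq:both}).

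On a light strand, $\gamma=\lambda b_j\le3/28$. By convexity in $g_j\in[0,b_j]$, and since $e^z\le1+z+0.6z^2$ for $|z|\le0.2$,
$$\Gamma^+(P_j)^2+\Gamma^-(P_j)^2\le e^{0.9\gamma}+e^{-1.06\gamma}\le2-0.16\gamma+1.17\gamma^2\le2 .$$
On a heavy strand the sum equals $2$. So $\EE\sum_j\Gamma^\pm(P_j)^2\le C$ for at least one choice of sign. For that direction, Lemma~\ref{lem:cll} and (\ref{eq:both}) give
$$\EE\,W_k(\Omega)\le W^0\exp\Big(-\frac{0.45}{56}\cdot\frac{\beta k(k-1)}C\Big)\le W^0\exp\Big(-\frac{\beta k(k-1)}{125\,C}\Big).$$
Substituting this in (\ref{eq:red}) proves the theorem.
\end{pf}

We can now weigh the price of shared nodes against their benefit.

\begin{thm}\label{thm:main}
Let $1\le w<C\le n$ and $q\ge256\,C/(C-w)$. Then every network in $\mN(C,n)$ satisfies
$$P_{e_t}\le B(na_1/C),$$
which is the bound (\ref{eq:main}). If equality holds, then in every system of $C$ channel-disjoint paths from $s$ to $t$, the paths share no internal node and have exactly $n/C$ internal nodes each.
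\end{thm}
\begin{pf}
Fix such a system and put $y=na_1/C$.

Suppose first that $\beta=0$. The strands are then the paths themselves, and $m=ra_1\le Cy$. The bound follows from Theorem~\ref{thm:all} and (\ref{eq:mix}). By (\ref{eq:fine}), we have $\Pr(R\le C-2)<\Phi_{C,2}(y)$ unless every $m_j$ equals $y$. Since $\delta\ge1$, this term has positive weight in (\ref{eq:mix}). So equality forces $n/C$ internal nodes on every path.

Now suppose that $\beta>0$. We show that the inequality is strict. By (\ref{eq:A}), $ra_1\ge(1-\beta/q)m$, and hence $m/C\le ye^{\beta/(q-1)}$. Put
$$\xi_k=k\beta\Big(\frac1{q-1}-\frac{k-1}{125\,C}\Big).$$
Theorem~\ref{thm:gain}, (\ref{eq:tan}) and the inequality $e^\xi-1\le\xi e^\xi$ give
$$\Pr(R\le C-k)\le\Phi_{C,k}(ye^{\xi_k/k})\le\Phi_{C,k}(y)+y\,\Phi_{C,k}'(y)\,e^{\xi_k}\,\xi_k/k .$$
By (\ref{eq:mix}) and (\ref{eq:B}),
\begin{equation}\label{eq:diff}
P_{e_t}-B(y)\le y\beta\sum_{j=0}^\delta\rho_j\Big(\frac1{q-1}-\frac j{125\,C}\Big),\qquad
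\rho_j=\Pr(Y=\delta-j)\,\Phi_{C,j+1}'(y)\,e^{\xi_{j+1}}>0 .
\end{equation}
Since $n\ge C$, we have $e^y-1\ge1/(q-1)$. For $0\le j<\delta$, we also have $\xi_{j+2}-\xi_{j+1}\ge-2/125$. Therefore (\ref{eq:der}) and (\ref{eq:Y}) imply
$$\frac{\rho_{j+1}}{\rho_j}\ge(q-1)(e^y-1)\,\frac{C-1-j}{j+1}\,e^{-2/125}\ge\frac{\delta-j}{j+1}\,e^{-2/125}.$$
Summing over $j$ gives $\sum_jj\rho_j\ge e^{-2/125}\sum_j(\delta-j)\rho_j$, and so
$$\frac{\sum_jj\rho_j}{\sum_j\rho_j}\ge\frac\delta{1+e^{2/125}}>\frac\delta{2.02}.$$
On the other hand, $q-1\ge255\,C/\delta$ and $255>125\cdot2.02$. Thus the right side of (\ref{eq:diff}) is negative.
\end{pf}

\begin{rem}
The proof uses only $r\le n$. So $n$ may be taken to be any integer, at least $C$, that bounds the number of internal nodes on some system of $C$ channel-disjoint paths. When $C$ divides $n$, the bound is tight, as the next example shows.
\end{rem}

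\begin{eg}\label{eg:theta}
Let $n=C\ell$ with $\ell\ge1$. Join $s$ to $t$ by $C$ paths that share no internal node and have $\ell$ internal nodes each. The matrix $M$ is diagonal, and its diagonal entries are independent products of $\ell$ uniform coefficients. Hence $R\sim\mathrm{Bin}(C,(1-1/q)^\ell)$ and $P_{e_t}=B(na_1/C)$. Under the conditions of Theorem~\ref{thm:main}, this network is a worst case in $\mN(C,n)$.

For instance, take $q=512$, $C=4$, $w=2$ and $n=40$. The worst-case failure probability is about $3.3\times10^{-5}$. The bound of \cite{BYZ} gives $9.2\times10^{-5}$, and (\ref{eq:GF}) gives $7.7\times10^{-2}$. The plait of width $4$ with $40$ internal nodes fails with probability only about $3.1\times10^{-7}$.
\end{eg}

\section{The Lower Bounds of the Worst Case over Small Fields}
In this section, we show that a condition of the form $q\ge\mathrm{const}\cdot C/\delta$ cannot be avoided. Fix $q$ and $1\le w<C$. Let $\underline{\mathcal E}$ and $\overline{\mathcal E}$ be the lower and upper limits, as $n\to\infty$, of
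$$-\frac1n\ln\inf_{G\in\mN(C,n)}(1-P_{e_t}).$$

\begin{thm}\label{thm:exp}
Over every finite field,
$$\max_{d\mid C}\Big(A_d-\frac{\delta d}Ca_1\Big)\le\underline{\mathcal E}\le\overline{\mathcal E}\le\max_{1\le d\le C}\Big(A_d-a_1+a_1\binom{C-d}\delta\Big/\binom C\delta\Big).$$
\end{thm}
\begin{pf}
We have $e^{-A_w}\Pr(R\ge w)\le1-P_{e_t}\le\Pr(R\ge w)$, so it suffices to estimate $\Pr(R\ge w)$.

For the lower bound, join $s$ to $t$ by $C/d$ disjoint plaits of width $d$, each with $\ell=\lfloor nd/C\rfloor$ internal nodes. Then $M$ is block diagonal, and its blocks are independent products of $\ell$ uniform $d\times d$ matrices. Any fixed $d-h$ rows of a block are linearly independent with probability $e^{-\ell(A_d-A_h)}$. So a block has corank $h$ with probability at most $2^de^{-\ell(A_d-ha_1)}$. If $R\ge w$, the coranks sum to at most $\delta$. Hence
$$\Pr(R\ge w)\le(d+1)^{C/d}\,2^C\exp\big(-\ell(CA_d/d-\delta a_1)\big).$$

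For the upper bound, take any network in $\mN(C,n)$, and apply Lemma~\ref{lem:track} with $X_0$ a uniform $w$-subset of $CUT_0$. Let $Z_{l,\nu}=\nu$ with probability $e^{-(A_{d_l}-A_{d_l-\nu})}$, and $Z_{l,\nu}=0$ otherwise. Then
$$\Pr(R\ge w)\ge\EE\exp\Big(-\sum_{l=1}^r(A_{d_l}-A_{d_l-\nu_l})\Big),$$
where $\nu_l$ is the number of chosen channels entering $i_l$ in the chain without losses. That chain is uniform on the $w$-subsets of every cut. Thus $\EE A_{d_l-\nu_l}\ge a_1\big(1-\binom{C-d_l}\delta/\binom C\delta\big)$. Jensen's inequality and $r\le n$ complete the proof.
\end{pf}

\begin{corollary}
If $C$ is even and $q+1\le C/\delta$, then for all large $n$ some network in $\mN(C,n)$ violates (\ref{eq:main}).
\end{corollary}
\begin{pf}
We have $1-B(na_1/C)\ge e^{-A_w}e^{-na_1w/C}$. The exponent for $d=2$ in Theorem~\ref{thm:exp} exceeds $a_1w/C$ by $a_2-a_1\delta/C$. This is positive, because
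$$(q+1)a_2=\sum_{l\ge1}\frac{q^{-(2l-1)}+q^{-2l}}l>\sum_{l\ge1}\frac{q^{-l}}l=a_1 .$$
\end{pf}

\begin{rem}
For $\delta=1$, both sides of Theorem~\ref{thm:exp} maximize the same function $A_d-a_1d/C$. Its maximum is attained at the largest $d^*$ with $Ca_{d^*}>a_1$, and $q^{-d}<a_d\le q^{1-d}a_1$ gives $|d^*-\log_qC|<1$. Whenever $d^*$ divides $C$, parallel plaits of width $d^*$ therefore have exactly the worst exponent. Since $qa_2\le a_1<(q+1)a_2$, we have $d^*=1$ if and only if $q\ge C$.
\end{rem}

\section{Conclusion}
Spare capacity changes the worst case of random linear network coding. At rate $w=C$ it is the plait, in which all paths share all nodes. At a rate $w<C$, with $q\ge256\,C/(C-w)$ and $n$ a positive multiple of $C$, it consists of $C$ equal paths that share no internal node. The order of the condition on $q$ is optimal, but we have not tried to optimize the constant $256$.

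We have not determined the exact worst case for smaller fields, or when $C$ does not divide $n$. In those cases the worst-case failure probability lies between $B(\lfloor n/C\rfloor a_1)$ and the bound of Corollary~\ref{cor:all}. It would also be interesting to know whether parallel plaits attain the worst exponent for every redundancy.

\end{document}
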